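\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\N}{N}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{\bf Hazard Estimation without Learning the Reduced Subspace: Dimension-Free Run Counts for Ridge Simulators with Gaussian Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dimension reduction is used to compute hazard probabilities for simulators with thousands of uncertain inputs and no gradients. In the worst case, however, locating the reduced subspace takes a number of runs proportional to the number of inputs. We show that this cost can be avoided. Suppose that the inputs are Gaussian and that, at every input, the chance of exceeding a threshold depends only on $d$ unknown linear combinations. No smoothness is assumed. Let $p$ be the exceedance probability and $R\ge4$ the standardized distance to the exceedance region, so that $R^2=O(\log(1/p))$. Let $\kappa$ bound the relative second moment of radial importance sampling on the true subspace. Given only $d$, $\kappa$ and $\varepsilon$, our gradient-free procedure attains relative error $\varepsilon$ with $O(\kappa R^4/\varepsilon^2)$ runs, plus $\kappa\varepsilon^{-5/3}$ times a polylogarithmic factor. The constants depend on $d$ but not on the number of inputs. A matching lower bound holds for all adaptive designs when $\kappa\ge2$, $\varepsilon$ is small and the inputs are numerous. In that regime, the price of not knowing the subspace is a factor of exact order $R^4$. For simulators uniformly close to a Lipschitz ridge function, we also recover the whole hazard curve, to a tolerance in height, at a cost that is independent of the number of inputs and polylogarithmic in the return period.
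\end{abstract}

\section{Introduction}
\label{sec:intro}

A hazard study asks how likely a simulator is to exceed a dangerous level when its inputs are uncertain. The probability of interest is small, each run is expensive, and the input is often a discretized random field. In the tsunami study of Liu and Guillas \cite{LG}, the seafloor is described by $3200$ coefficients, $400$ runs are available for each survey level, and the code provides no gradients. Those authors estimate a few important directions by gradient-based kernel dimension reduction (gKDR) \cite{FL}, fit a Gaussian process emulator on them, and sample the emulator to obtain the distribution of wave heights.

Their approach rests on the sufficient dimension reduction model. For an input $X\in\R^m$ and an output $Y$, it states that
\begin{equation}\label{eq:sdr}
\text{the law of $Y$ given $X=x$ depends on $x$ only through $B^Tx$,}
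\end{equation}
where $B$ is an unknown $m\times d$ matrix with orthonormal columns. The model makes the emulator low-dimensional, but it does not make $B$ cheap to find. Even for $d=1$, a rough estimate of $B$ can require a number of runs proportional to $m$ (Section~\ref{sec:known}). Plain Monte Carlo has no dependence on $m$, but needs about $1/p$ runs to observe an event of probability $p$. This raises a basic question. Is \eqref{eq:sdr} of any use for hazard assessment when the budget is far below both $m$ and $1/p$?

Existing methods address parts of this question. Active subspaces \cite{CDW} and failure-informed subspaces \cite{UPMS} use gradients. Gradient-free variants for rare events \cite{EMS,BMZW} estimate directions in $\R^m$, and so face the cost just described. Subset simulation \cite{AB} often works well in high dimension, but relies on informative intermediate thresholds and on the mixing of Markov chains. Asymptotic sampling \cite{Bucher} and self-structuring importance sampling \cite{DM} scale up the inputs and rely on asymptotic structure. Random embeddings remove $m$ from the cost of \emph{optimizing} a ridge function \cite{REMBO,CO}. They preserve its extreme values, but distort its small probabilities. The closest guarantees are those of De, Mossel and Neeman \cite{DMN1,DMN2}, who learn a low-dimensional function up to rotation with a number of queries independent of $m$. They assume smoothness or bounded surface area, and their errors are additive, so resolving a probability $p$ with their bounds costs at least a power of $1/p$.

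In this paper we answer the question for Gaussian inputs, assuming that \eqref{eq:sdr} holds at every $x$. Let $R\ge4$ be the distance from the mean input to the exceedance region. A statistician who knows $B$ can sample outside the ball of radius $R$ in the reduced space. If $\kappa$ bounds the relative second moment of this sampler, then $O(\kappa/\varepsilon^2)$ runs give relative error $\varepsilon$. For regions that are not thin near their closest point, $\kappa$ is polylogarithmic in $1/p$. We prove that a procedure which knows only $d$, $\kappa$ and $\varepsilon$ attains the same error with
\begin{equation}\label{eq:main}
C\,\frac{\kappa R^4}{\varepsilon^2}+C\,\frac{\kappa}{\varepsilon^{5/3}}\Big(R+\log\frac{\kappa}{\varepsilon}\Big)^{C}
\end{equation}
runs, where $C$ depends only on $d$ (Theorem~\ref{thm:upper}). The simulator may be discontinuous or stochastic, and only the pass or fail outcome of each run is used. We also prove that no adaptive design improves on the first term when $\kappa\ge2$, $\varepsilon$ is small and $m$ is large (Theorem~\ref{thm:lower}). To our knowledge, no earlier guarantee for this class is both independent of $m$ and free of powers of $1/p$ beyond those in $\kappa$.

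The procedure works in the span of a few random inputs, which may be almost orthogonal to $B$. The resulting distortion of $p$ is measured by mixing in a small amount of fresh input noise, and is then removed by extrapolation. This last step produces the optimal factor $R^4$.

Section~\ref{sec:known} sets out the model and reviews the case of a known subspace. Section~\ref{sec:tools} develops the embedding and a gradient-based search within it. Section~\ref{sec:joint} combines them and proves the upper bound. Section~\ref{sec:studies} contains the lower bounds and an application to hazard curves, and Section~\ref{sec:dis} discusses the scope of the results.

\section{Importance sampling on a known subspace}
\label{sec:known}

After an affine change of variables, a Gaussian input can be written as $X\sim\N(0,I_m)$. We take $m\ge d$. A simulator together with a threshold is described by a measurable function $H:\R^m\to[0,1]$. A run at $x$ returns $1$, called a failure, with probability $H(x)$, and returns $0$ otherwise. Different runs use independent randomness. The simulator is deterministic if $H$ takes only the values $0$ and $1$. The target is $p=\E H(X)$.

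We write $P_U$ for the orthogonal projection onto a subspace $U$, and $P_U^\perp=I-P_U$. Positive constants $c$ and $C$, and those implied by $\asymp$, depend only on $d$ and may change from line to line. Let $T_d(r)=\Pr(|Z|\ge r)$ for $Z\sim\N(0,I_d)$. We use the standard facts that, for $r\ge1$ and $t\ge0$,
\begin{equation}\label{eq:tail}
T_d(r)\asymp r^{d-2}e^{-r^2/2},\qquad
-\frac{rT_d'(r)}{T_d(r)}\asymp r^2,\qquad
T_d(\sqrt d+t)\le e^{-t^2/2}.
\end{equation}

We say that $H\in\cS(d,R)$ if there is a subspace $U$ of dimension at most $d$ such that
\begin{equation}\label{eq:class}
H(x)=H(P_Ux)\ \text{ for all }x,\qquad H(x)=0\ \text{ whenever }|P_Ux|<R.
\end{equation}
The first condition follows from \eqref{eq:sdr}. The second says that $R$ is a safe radius; the largest one is the reliability index of structural engineering. Enlarging $U$ preserves \eqref{eq:class}, so we may take $\dim U=d$ and write $H(x)=h(B^Tx)$. Clearly $p\le T_d(R)$, which gives $R^2\le C\log(1/p)$ for $R\ge1$. We say that $H\in\cS(d,R,\kappa)$ if in addition
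\begin{equation}\label{eq:kappa}
p\ge T_d(R)/\kappa .
\end{equation}
For example, suppose that $h=1$ on a ball of radius $1/R$ centered within distance $R+2/R$ of the origin. Then $p\ge cR^{-d}e^{-R^2/2}$, and we may take $\kappa=CR^{2d-2}$. The rest of the failure region can be arbitrary.

When $U$ and $R$ are known, the method of Harbitz \cite{Harbitz} draws $X$ conditionally on $|P_UX|\ge R$ and multiplies the outcome by $T_d(R)$. The result is unbiased, with second moment $T_d(R)\,p\le\kappa p^2$. Hence $O(\kappa/\varepsilon^2)$ runs give relative error $\varepsilon$ with probability $3/4$.

One cannot imitate this by first estimating $U$. Take $H(x)=\one\{w^Tx\ge R\}$ with $w$ uniform on the unit sphere. For a fixed random seed, $n$ runs lead to at most $2^n$ possible unit vectors $\hat w$. Each satisfies $|\hat w^Tw|\ge1/2$ with probability at most $2e^{-m/8}$. Success with constant probability therefore requires $n$ of order $m$.

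\section{Gradient-based search in a random embedding}
\label{sec:tools}

Let $G$ be an $m\times k$ matrix with independent $\N(0,1/k)$ entries. Its columns are rescaled independent draws of the input. The embedded simulator is
\[
H_0(z)=H(Gz)=h(Az),\qquad A=B^TG,\quad z\in\R^k .
\]
Put $\Delta=AA^T-I_d$. Since $\E\|\Delta\|_F^2=d(d+1)/k$, the operator norm satisfies
\begin{equation}\label{eq:wishart}
\Pr\big(\|\Delta\|\le C/\sqrt k\big)\ge0.99
\end{equation}
for every $m$. If $H\in\cS(d,R)$ with $R\ge2$ and $\|\Delta\|\le R^{-2}$, then
\begin{equation}\label{eq:inherit}
H_0\in\cS(d,R'),\qquad R'=R-1/R,
\end{equation}
with the row space of $A$ as its subspace, because $R/\|A\|\ge R'$.

The failure probability of $H_0$ is $\int h\,d\N(0,I_d+\Delta)$. Random subspaces are known to sample sets of small measure well \cite{KR}. We need the following elementary version, which includes derivatives.

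\begin{proposition}\label{prop:perturb}
Let $h:\R^d\to[0,1]$ be measurable, let $\Delta$ be symmetric, and put $F(t)=\int h\,d\N(0,I_d+t\Delta)$. Suppose that $\Lambda\ge1$, $P\ge\max\{F(0),e^{-\Lambda}\}$ and $\|\Delta\|\le1/(8\Lambda)$. Then
\[
|F^{(j)}(t)|\le CP\,(\Lambda\|\Delta\|)^j,\qquad 0\le t\le1,\quad j=0,1,2 .
\]
\end{proposition}

\begin{proof}
Let $\phi_t$ be the density of $\N(0,I_d+t\Delta)$. Since $\|\Delta\|\le1/8$, we have $\phi_t(v)\le Ce^{\|\Delta\||v|^2}\phi_0(v)$, and $|\partial_t^j\log\phi_t(v)|\le C\|\Delta\|^j(1+|v|^2)$ for $j=1,2$. Hence
\[
|\partial_t^j\phi_t(v)|\le C\|\Delta\|^j(1+|v|^2)^je^{\|\Delta\||v|^2}\phi_0(v),\qquad j=0,1,2.
\]
Integrate this against $h$. The region $|v|^2\le8\Lambda$ contributes at most $C(\Lambda\|\Delta\|)^jF(0)$. Outside it, $e^{\|\Delta\||v|^2}\le e^{-\Lambda}e^{|v|^2/4}$, so the contribution is at most $C\|\Delta\|^je^{-\Lambda}$.
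\end{proof}

Next we look for directions in $\R^k$ along which failures are far from the origin. We do not try to recover the whole subspace, since some of its directions may have almost no effect. As in gKDR, directions come from gradients of a kernel-smoothed response. Gaussian smoothing is used for this purpose in \cite{DMN1,DKKTZ,YXKH}. Here we differentiate the \emph{logarithm} of the smoothed response, and do so only along a segment leading to a failure that the current directions do not explain. This makes the cost linear in the inverse accuracy, up to logarithms, and requires no eigenvalue gap.

\begin{proposition}\label{prop:cover}
Let $H\in\cS(d,R)$ be a simulator on $\R^k$, with $R\ge2$. Let $0<\theta\le1/2$ and $\ell=R+\log(1/\theta)$. Given $d$, $R$ and $\theta$, one can use at most $C\ell^Ck/\theta$ runs to find a subspace $W$ of dimension at most $d$ such that, with probability at least $0.99$,
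\[
\E\big[H(Z)\one\{|P_WZ|<R-1/R\}\big]\le\theta e^{-R^2/2},\qquad Z\sim\N(0,I_k).
\]
\end{proposition}

\begin{proof}
Let $\nu=\N(0,R^2I_k)$. For a subspace $W$ of dimension at most $d$, put
\[
\varphi_W(z)=H(z)\one\{|P_Wz|<R-1/R\},\qquad V=U+W.
\]
The function $\varphi_W$ depends only on $v=P_Vz$ and vanishes for $|v|<R$. For $|v|\ge R$, the ratio of the standard Gaussian density on $V$ to the marginal density of $\nu$ is
\[
R^{\dim V}e^{-(1-R^{-2})|v|^2/2}\le2R^{2d}e^{-R^2/2}.
\]
It is therefore enough to find $W$ with $\int\varphi_W\,d\nu\le\beta$, where $\beta=\theta/(2R^{2d})$.

\emph{The smoothed response.} Let $\alpha=c_0\beta$, with $c_0$ small in terms of $d$. Set
\[
b=\sqrt d+\sqrt{2\log(1/\alpha)},\qquad \tau=\frac1{Rb},\qquad D=Rb^2,\qquad\lambda=\frac1{10Rb}.
\]
Define $H_\tau(z)=\E H(z+\tau\xi)$ with $\xi\sim\N(0,I_k)$, and $\psi=\log(H_\tau+\alpha)$. We claim that
\begin{align}
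&H_\tau(z)\le\alpha\quad\text{if }|z|<R-1/R,\label{eq:a}\\
&\nabla\psi(z)\in U\quad\text{and}\quad|\nabla\psi(z)|\le D\quad\text{for all }z,\label{eq:b}\\
&\textstyle\int H\,\one\{H_\tau<3\alpha\}\,d\nu\le C\alpha.\label{eq:c}
\end{align}
In \eqref{eq:a}, a failure requires $|P_U\xi|>b$, and \eqref{eq:tail} applies. For \eqref{eq:b}, note that $H_\tau$ depends only on $P_Uz$ and that $\tau\nabla H_\tau(z)=\E[H(z+\tau\xi)\xi]$. For a unit vector $a$, this gives
\[
\tau\,a^T\nabla H_\tau\le bH_\tau+\E(a^T\xi-b)_+\le b(H_\tau+\alpha).
\]
For \eqref{eq:c}, tile $U$ by cubes of side $\tau$. If a cube contains a point with $H_\tau<3\alpha$, then the average of $H$ over that cube is at most $C\alpha$. Since $\tau\le R$, the upper Riemann sum of the marginal density of $\nu$ over this tiling is at most $C$. Summing over the cubes proves the claim.

\emph{Estimating a gradient.} At a point $y$, let $Y_i$ be the outcomes of $N$ runs at $y+\tau\xi_i$, with independent standard Gaussian $\xi_i$. Put
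\[
\hat g=\frac{(N\tau)^{-1}\sum_iY_i\xi_i}{N^{-1}\sum_iY_i+\alpha}.
\]
The numerator has mean $\nabla H_\tau(y)$, and the denominator has mean $\mu=H_\tau(y)+\alpha\ge\alpha$. Since $\E e^{|\xi|^2/4}=2^{k/2}$, the choice $K=C(k+b^2)$ gives $\E(|\xi|^2-K)_+\le\alpha$. Hence $\E[Y_i|\xi_i|^2]\le K\mu$. The mean squared errors of the numerator and denominator are thus at most $K\mu^2/(N\alpha\tau^2)$ and $\mu^2/(N\alpha)$. Set
\[
\delta=\Big(\frac{\lambda}{2(d+1)D}\Big)^{d+1},\qquad J=\lceil CD/\lambda\rceil .
\]
By Chebyshev's inequality and \eqref{eq:b}, some $N\le C\ell^Ck/\theta$ ensures $|\hat g-\nabla\psi(y)|\le\delta$ except with probability $1/(200(d+1)J)$.

\emph{The search.} Start from $W=\{0\}$. In each round, run the simulator at $\lceil C/\beta\rceil$ independent points from $\nu$. Let $z$ be the first point that fails and has $|P_Wz|<R-1/R$. If there is none, return $W$. Otherwise estimate $\nabla\psi$ at $J$ independent uniform points of the segment
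\[
z_t=P_Wz+tP_W^\perp z,\qquad0\le t\le1 .
\]
Call an estimate \emph{new} if $|P_W^\perp\hat g|\ge\lambda$. If there is a new estimate and $\dim W<d$, add one such estimate to $W$ and start another round. Otherwise return $W$. There are at most $d+1$ rounds, which gives the stated cost. With probability at least $0.995$, all gradient estimates are accurate to $\delta$.

Consider a round that starts with $\int\varphi_W\,d\nu>\beta$. It finds a point $z$ with probability as close to one as we wish, and $z$ has law proportional to $\varphi_W\,d\nu$. By \eqref{eq:tail}, $\nu(|P_Vz|>2Rb)\le\alpha$. Together with \eqref{eq:c}, this shows that $H_\tau(z)\ge3\alpha$ and $|P_Vz|\le2Rb$ except with probability $Cc_0$. For such $z$, \eqref{eq:a} and the inclusion $P_W^\perp\nabla\psi\in V$ give
\[
\log2\le\psi(z)-\psi(P_Wz)=\int_0^1\big(P_W^\perp\nabla\psi(z_t)\big)^TP_Vz\,dt
\le2Rb\int_0^1|P_W^\perp\nabla\psi(z_t)|\,dt .
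\]
The last integral is therefore at least $3\lambda$. Its integrand is at most $D$, so it is at least $2\lambda$ on a set of measure at least $\lambda/D$. With suitable constants, the round samples a point of this set except with total probability $1/(200(d+1))$. An accurate estimate at that point is new.

Finally, accurate estimates cannot be new when $\dim W=d$. Otherwise there would be $d+1$ vectors, each at distance at least $\lambda$ from the span of its predecessors. The product of the singular values of their matrix would be at least $\lambda^{d+1}$. But each vector has norm at most $2D$ and lies within $\delta$ of $U$. So this product is at most $\sqrt{d+1}\,\delta\,(2\sqrt{d+1}\,D)^d<\lambda^{d+1}$. Hence, with probability at least $0.99$, the search stops only when $\int\varphi_W\,d\nu\le\beta$.
\end{proof}

\section{Joint estimation with dimension reduction}
\label{sec:joint}

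The two tools already give an estimator whose cost does not depend on $m$. We call it the pilot estimator.

\begin{proposition}\label{prop:pilot}
Let $H\in\cS(d,R)$ with $R\ge3$, let $0<\zeta,\theta\le1/2$, and put $\ell=R+\log(1/\theta)$. Given $d,R,\zeta,\theta$, one can use at most $C\ell^C/(\zeta^2\theta)$ runs to obtain $\hat p$ such that, with probability at least $0.97$,
\[
|\hat p-p|\le\zeta p+\theta e^{-R^2/2}.
\]
\end{proposition}

\begin{proof}
It suffices to obtain this error up to a factor $C$, and then rescale $\zeta$ and $\theta$. Let $P=\max\{p,\theta e^{-R^2/2}\}$, $\Lambda=R^2+\log(1/\theta)$ and $k=\lceil C\Lambda^2/\zeta^2\rceil$. By \eqref{eq:wishart}, $\|\Delta\|\le\zeta/(8\Lambda)$ with probability at least $0.99$. Proposition~\ref{prop:perturb} then shows that the failure probability $p_0$ of $H_0$ satisfies $|p_0-p|\le C\zeta P$.

By \eqref{eq:inherit}, Proposition~\ref{prop:cover} applies to $H_0$ with radius $R'$. Note that $R'-1/R'\ge R-3/R$. So, with probability at least $0.99$, all but $C\theta e^{-R^2/2}$ of $p_0$ comes from the set $\{|P_Wz|\ge R-3/R\}$. This set has a known Gaussian measure $t\le CR^de^{-R^2/2}$. If $t=0$, return zero. Otherwise draw $n$ Gaussian points conditioned on this set, and multiply the average outcome by $t$. The variance is at most $tp_0/n\le CR^dP^2/(\theta n)$. Taking $n=\lceil R^d/(\zeta^2\theta)\rceil$ and applying Chebyshev's inequality completes the proof.
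\end{proof}

For $H\in\cS(d,R,\kappa)$, the pilot reaches relative error $\varepsilon$ at a cost of about $\kappa/\varepsilon^3$. To improve on this, consider
\[
X_s=\sqrt{1-s}\,Gz+\sqrt s\,\xi,\qquad q(s)=\E\big[H(X_s)\mid G\big],
\]
where $z\sim\N(0,I_k)$ and $\xi\sim\N(0,I_m)$ are independent. Then $q(0)$ is the failure probability of the embedded simulator, while $q(1)=p$ exactly. We cannot steer $\xi$ towards failure. For $s\le R^{-2}$, however, its effect is small enough that steering $z$ suffices. Since $q$ is nearly linear, we can then extrapolate to $s=1$, in the manner of Richardson extrapolation.

Suppose for now that $R$ is known. Put
\[
p_*=T_d(R)/\kappa,\qquad\eta=\varepsilon^{2/3},\qquad\Lambda=R^2+\log\frac1{\eta p_*}.
\]

{\bf Step 1.} Draw $G$ with $k=\lceil C_1\Lambda^2/\varepsilon\rceil$ columns.

{\bf Step 2.} Apply Proposition~\ref{prop:cover} to $H_0$, with radius $R'$ and $\theta=\min\{1/2,\eta p_*e^{R'^2/2}\}$. From the resulting $W$, define the weight
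\[
\omega(z)=\exp\big(2R\,(R-|P_Wz|)_+\big).
\]

{\bf Step 3.} For $s\in\{0,R^{-2}\}$, write $q(s)=q_1(s)+q_2(s)$, where $q_1$ is the contribution of $\{\omega(z)\le1/\eta\}$ and $q_2$ is the remainder. Estimate $q_1(s)$ by importance sampling with $\lceil C_2\kappa R^4/\varepsilon^2\rceil$ runs, drawing $z$ from the Gaussian law reweighted by $1/\omega$ and drawing $\xi$ afresh each time. Estimate $q_2(s)$ by the pilot. Return
\[
\hat p=\hat q(0)+R^2\big(\hat q(R^{-2})-\hat q(0)\big).
\]

The remainder is small, so it needs only modest relative accuracy. This division of effort is the one familiar from multilevel Monte Carlo \cite{Giles}.

\subsection{Approximation properties}

\begin{proposition}\label{prop:known}
Let $H\in\cS(d,R,\kappa)$ with $R\ge4$, and let $0<\varepsilon\le1/2$. With suitable constants and pilot tolerances, Steps 1--3 use at most the number of runs in \eqref{eq:main}, and $|\hat p-p|\le\varepsilon p$ with probability at least $0.9$.
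\end{proposition}

\begin{proof}
Write $\delta=\|\Delta\|$ and $\ell=R+\log(\kappa/\varepsilon)$, so that $\Lambda\le C\ell^2$. By \eqref{eq:wishart}, \eqref{eq:inherit} and Proposition~\ref{prop:cover}, with probability at least $0.98$,
\begin{equation}\label{eq:good}
\delta\le\frac{c_1\sqrt\varepsilon}{\Lambda},\qquad
\E\big[H_0(z)\one\{|P_Wz|<R-3/R\}\big]\le\eta p_* .
\end{equation}
Here $c_1\le1/8$ can be made as small as we wish by increasing $C_1$. We condition on $G$ and $W$ satisfying \eqref{eq:good}. Step 2 costs at most $C\ell^Ck\kappa/\eta\le C\ell^C\kappa\varepsilon^{-5/3}$ runs.

\emph{Extrapolation error.} The vector $B^TX_s$ has covariance $I_d+(1-s)\Delta$, so $q(s)=F(1-s)$ in the notation of Proposition~\ref{prop:perturb}. Both $q(1)-q(0)$ and $R^2(q(R^{-2})-q(0))$ are values of $q'$ on $[0,1]$. Taking $P=p$ in that proposition, and $c_1$ small, we obtain
\begin{equation}\label{eq:bias}
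\big|p-q(0)-R^2(q(R^{-2})-q(0))\big|\le\sup|q''|\le Cp(\Lambda\delta)^2\le\varepsilon p/2 .
\end{equation}
It remains to estimate each of the four numbers $q_i(s)$ to within $\varepsilon p/(8R^2)$.

\emph{Control of the weights.} We claim that, for $s\in\{0,R^{-2}\}$,
\begin{equation}\label{eq:key}
\E\big[H(X_s)\min\{\omega(z),1/\eta\}\big]\le Cp .
\end{equation}
We have $B^TX_s=\sqrt{1-s}\,Az+\sqrt s\,B^T\xi$. The eigenvalues of $(1+2\delta)AA^T$ lie in $[1,2]$. Hence the density of $B^T\xi\sim\N(0,I_d)$ is at most $C$ times that of $\sqrt{1+2\delta}\,Az'$, where $z'$ is an independent copy of $z$. The left side of \eqref{eq:key} is therefore at most
\begin{equation}\label{eq:compare}
C\E\big[H_0(\tilde z)\min\{\omega(z),1/\eta\}\big],\qquad
\tilde z=\sqrt{1-s}\,z+\sqrt{s(1+2\delta)}\,z' .
\end{equation}
Here $\tilde z\sim\N(0,(1+2s\delta)I_k)$. Both $H_0$ and the integrand in \eqref{eq:good} depend on at most $2d$ directions, and $\E H_0(z)=F(1)\le Cp$. Proposition~\ref{prop:perturb}, applied on those directions with the perturbation $2s\delta I$, gives
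\[
\E H_0(\tilde z)\le Cp,\qquad
\E\big[H_0(\tilde z)\one\{|P_W\tilde z|<R-3/R\}\big]\le C\eta p_* .
\]
So the event $|P_W\tilde z|<R-3/R$ contributes at most $Cp_*\le Cp$ to \eqref{eq:compare}.

Given $\tilde z$, the vector $z$ has law $\N(\mu\tilde z,vI_k)$, where
\[
\mu=\frac{\sqrt{1-s}}{1+2s\delta}\ge1-s,\qquad v=\frac{s(1+2\delta)}{1+2s\delta}\le2s .
\]
Suppose that $|P_W\tilde z|\ge R-3/R$. Projecting $z$ on the direction of $P_W\tilde z$ gives
\[
|P_Wz|\ge R-\frac{4+\sqrt2\,|\chi|}{R},
\]
where $\chi$ is conditionally standard normal. Thus $\E[\omega(z)\mid\tilde z]\le\E e^{8+2\sqrt2|\chi|}\le C$. This event also contributes at most $Cp$, which proves \eqref{eq:key}.

\emph{The main parts.} Let $a=\E[1/\omega(z)]$, a known one-dimensional integral. The function $1/\omega$ increases with $|P_Wz|$, and $\dim W\le d$. Using $e^{-(R-x)^2/2}\le e^{-R^2/2}e^{Rx}$, we find
\[
a\le T_d(R)+CR^{d-1}e^{-R^2/2}\int_0^Re^{-Rx}\,dx\le CT_d(R).
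\]
If $Y$ is the outcome of one importance sampling run, then $a\,\omega(z)\one\{\omega(z)\le1/\eta\}Y$ has mean $q_1(s)$. By \eqref{eq:key}, its second moment is at most $Cap\le C\kappa p^2$. For large $C_2$, the average has error at most $\varepsilon p/(8R^2)$ with probability at least $0.99$.

\emph{The remainders.} By \eqref{eq:key}, $q_2(s)\le C\eta p$. Moreover, $q_2(s)$ is the failure probability of the simulator
\[
(z,\xi)\longmapsto H\big(\sqrt{1-s}\,Gz+\sqrt s\,\xi\big)\one\{\omega(z)>1/\eta\}
\]
on $\R^{k+m}$, each run of which costs at most one run of $H$. The linear map $(z,\xi)\mapsto B^TX_s$ has norm at most $\sqrt{1+\delta}$, so this simulator belongs to $\cS(2d,R')$, with $R'\ge3$. Apply Proposition~\ref{prop:pilot} to it with
\[
\zeta=\frac{c\,\varepsilon}{R^2\eta},\qquad
\theta=\min\Big\{\frac12,\frac{\varepsilon p_*e^{R'^2/2}}{16R^2}\Big\}.
\]
For small $c$, the error is at most $\varepsilon p/(8R^2)$ with probability at least $0.97$. The cost is at most $C\ell^C\kappa\eta^2/\varepsilon^3=C\ell^C\kappa\varepsilon^{-5/3}$.

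The exceptional probabilities add up to $0.02+2(0.01)+2(0.03)=0.1$.
\end{proof}

\subsection{Choice of the safe radius}

Knowing $R$ amounts to knowing the order of magnitude of $p$, which is not a reasonable requirement. It can be removed. By \eqref{eq:kappa}, a small estimate of $p$ at one safe radius certifies that a slightly larger radius is also safe.

\begin{theorem}\label{thm:upper}
There is a procedure, given only $d$, $\kappa$ and $\varepsilon\in(0,1/2]$, with the following property. For every $m\ge d$, every $R\ge4$ and every $H\in\cS(d,R,\kappa)$ on $\R^m$, with probability at least $3/4$ it returns $\hat p$ with $|\hat p-p|\le\varepsilon p$ after at most
\[
C\,\frac{\kappa R^4}{\varepsilon^2}+C\,\frac{\kappa}{\varepsilon^{5/3}}\Big(R+\log\frac\kappa\varepsilon\Big)^C
\]
runs. The constant $C$ depends only on $d$.
\end{theorem}

\begin{proof}
Define $r_j$ by $T_d(r_j)=2^{-j}T_d(4)$, and let $v_j=T_d(r_j)/\kappa$. At stage $j=0,1,\dots$, run the pilot with radius $r_j$, relative tolerance $1/4$ and absolute tolerance $v_j/16$. Repeat it $\lceil C\log(j+2)\rceil$ times and let $\hat p_j$ be the median. With probability at least $0.99$, every stage with $r_j\le R$ satisfies
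\[
|\hat p_j-p|\le p/4+v_j/16 .
\]
We work on this event, and stop at the first $j$ with $\hat p_j\ge v_j/4$.

Initially $r_0=4\le R$. If $r_j\le R$ and we do not stop, then $p<v_j/2$. By \eqref{eq:kappa}, $T_d(R)\le\kappa p<T_d(r_{j+1})$, so $r_{j+1}\le R$. We therefore stop at some $r_j\le R$, after at most $CR^2$ stages. These stages cost at most $C\kappa(R+\log\kappa)^C$ runs in total. At the last stage $p\ge3v_j/20\ge v_j/7$, so $H\in\cS(d,r_j,7\kappa)$. Proposition~\ref{prop:known}, applied with $r_j$ and $7\kappa$, completes the proof.
\end{proof}

Apart from the runs, the procedure uses only linear algebra and explicit univariate distributions. The number of such operations is polynomial in $m$ and in the bound above. Every input is a linear combination of independent centered draws from the input law. For a Gaussian random field, it is thus enough to know the mean and to be able to sample the field.

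\section{Optimality and hazard curves}
\label{sec:studies}

We now carry out two theoretical studies. The first shows that the leading term in Theorem~\ref{thm:upper} cannot be improved. The second treats real outputs and an approximate reduction.

\subsection{Study 1: the price of an unknown subspace}

The obstruction is a confounding of scales. A slightly higher threshold looks the same as slightly smaller projections of the design on the subspace. A related comparison of Gaussian variances is used for trace estimation in \cite{WWZ}.

\begin{theorem}\label{thm:lower}
Let $R\ge4$, $\kappa\ge2$ and $\varepsilon\le c$. Consider a randomized adaptive procedure, which may know $d$, $R$ and $\kappa$, and which observes at most $n$ pass or fail outcomes. Suppose that $|\hat p-p|\le\varepsilon p$ with probability at least $3/4$ for every deterministic $H\in\cS(d,R,\kappa)$ on $\R^m$.
\begin{enumerate}
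\item[(a)] If $m\ge CR^4$, then $n\ge c\,\kappa\min\{m,R^4/\varepsilon^2\}$.
\item[(b)] If instead the procedure is also told $U$, then $n\ge c\,\kappa/\varepsilon^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Increasing $\varepsilon$ if necessary, we may assume that $m\ge C'R^4/\varepsilon^2$ for a large constant $C'$, and prove that $n\ge c\kappa R^4/\varepsilon^2$. Put $\delta=K\varepsilon/R^2$ and $t_j=T_d(R(1+\delta)^j)$. By \eqref{eq:tail}, we can choose first $K\ge1$ large and then the upper bound on $\varepsilon$ small, so that $\delta\le1$ and
\begin{equation}\label{eq:sep}
t_2\ge(1+4\varepsilon)t_3,\qquad t_5\ge0.6\,t_0 .
\end{equation}
Let $\Gamma$ be an $m\times d$ matrix with independent $\N(0,1/m)$ entries. Put $a=2/\kappa$, $r_0=R(1+\delta)$ and $r_1=R(1+\delta)^4$. Consider the two random simulators
\[
H^{(i)}(x)=a\,\one\{|\Gamma^Tx|\ge r_i\},\qquad i=0,1 .
\]
As in \eqref{eq:wishart}, with probability at least $0.99$ the singular values of $\Gamma$ lie in $[(1+\delta)^{-1},1+\delta]$. Then both simulators belong to $\cS(d,R)$, and their failure probabilities satisfy
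\[
p^{(0)}\ge at_2,\qquad 1.2\,T_d(R)/\kappa\le at_5\le p^{(1)}\le at_3 .
\]
By \eqref{eq:sep}, an estimate with relative error $\varepsilon$ identifies $i$, with room to spare.

We first check that the procedure distinguishes these simulators, although they may be stochastic. We may assume that it never repeats an input. Tile $\R^d$ by cubes of side $\sigma$, and keep each cube independently with probability $a$. Let $\tilde H^{(i)}(x)=1$ if $|\Gamma^Tx|\ge r_i$ and $\Gamma^Tx$ lies in a kept cube, and let it be zero otherwise. This simulator is deterministic. Given $\Gamma$, its failure probability has mean $p^{(i)}$ and a variance that tends to zero with $\sigma$. For a fixed seed, the procedure can query at most $2^n$ points over all its branches, and $\Gamma^T$ is almost surely injective on them. As $\sigma\to0$, their images lie in distinct cubes with probability tending to one. On that event the outcomes have the same law under $\tilde H^{(i)}$ as under $H^{(i)}$. Hence the procedure identifies $i$ from $H^{(i)}$ with probability at least $0.74$. The two laws of its transcript are at total variation distance at least $0.48$.

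Now give the procedure more information. At each query $x$, toss a coin with success probability $a$. On success reveal the vector $\Gamma^Tx/r_i$, and otherwise reveal only that the toss failed. The original outcome can be computed from this without knowing $i$. Let $x^\perp$ be the component of $x$ orthogonal to the earlier queries with successful tosses. The vector $\Gamma^T(x-x^\perp)/r_i$ is determined by the past. By independence of orthogonal Gaussian projections, the conditional law of $\Gamma^Tx^\perp/r_i$ is
\[
\N\big(0,\,|x^\perp|^2I_d/(mr_i^2)\big).
\]
Since $r_1/r_0=(1+\delta)^3$, the Kullback--Leibler divergence between these two laws is at most $C\delta^2$. By the chain rule, the divergence between the transcripts is at most $Cna\delta^2$. Pinsker's inequality gives $n\ge c/(a\delta^2)\ge c\kappa R^4/\varepsilon^2$.

(b) Compare $a\one\{|P_Ux|\ge R\}$ for $a=1.1/\kappa$ and $a=1.1(1+4\varepsilon)/\kappa$, with $\dim U=d$. We may assume that no value of $P_Ux$ is repeated, so the same tiling argument applies. Each run contributes a divergence of at most $C\varepsilon^2/\kappa$, and Pinsker's inequality gives the result.
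\end{proof}

For fixed $R\ge4$ and $\kappa\ge2$, the first term of \eqref{eq:main} dominates once $\varepsilon$ is small enough. If also $m\ge R^4/\varepsilon^2$, the optimal numbers of runs are
\[
n_{\text{known subspace}}\asymp\frac{\kappa}{\varepsilon^2},\qquad
n_{\text{unknown subspace}}\asymp\frac{\kappa R^4}{\varepsilon^2},
\]
for deterministic and stochastic simulators alike. When $\kappa\le e^{R^2}$, their ratio is of order $\log^2(1/p)$. For $\kappa=2$, the proof of (a) also covers procedures that observe the exact real output $|\Gamma^Tx|/r_i$.

\subsection{Study 2: hazard curves under an approximate reduction}

Suppose now that a deterministic simulator returns a height $f(x)$, and that all exceedance probabilities are wanted at once. A ridge emulator fitted inside the embedding provides them. No safe radius is needed, and the design can be fixed in advance.

\begin{theorem}\label{thm:curve}
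Suppose that $|f(x)-g(B^Tx)|\le\rho$ for all $x\in\R^m$, where $g$ is $1$-Lipschitz and $B$ has $d$ orthonormal columns. Let $0<p_0\le1/2$, $0<\eta\le1$ and $r=\sqrt{2d}+\sqrt{2\log(1/p_0)}$. There is a non-adaptive random design with at most $C(r/\eta)^{2d+2}\log(r/\eta)$ runs, and a function $\hat g:\R^d\to\R$ computed from them without knowledge of $B$, $g$ or $\rho$, with the following property. With probability at least $3/4$, for all $t\in\R$,
\[
\Pr\big(\hat g(Z)>t+e\big)-p_0\le\Pr\big(f(X)>t\big)\le\Pr\big(\hat g(Z)>t-e\big)+p_0,
\]
where $Z\sim\N(0,I_d)$ and $e=3\rho+5\eta$.
\end{theorem}

\begin{proof}
Take $k=\lceil Cr^2/\eta^2\rceil$, so that $\|\Delta\|\le\eta/r\le1/2$ with probability at least $0.99$. Write $A=SA_0$, where $S=(I_d+\Delta)^{1/2}$ and $A_0$ has orthonormal rows. Run $f$ at $Gz_1,\dots,Gz_n$, with independent $z_i\sim\N(0,r^2I_k)$.

We use two standard results. First, a family of sets defined by one polynomial inequality of bounded degree in $N$ real parameters has Vapnik--Chervonenkis dimension $O(N)$ \cite{GJ}. Second, for a family of dimension $N$ and $a\le1/2$, a sample of size $O((N/a)\log(1/a))$ meets every member of probability at least $a$, with probability at least $0.99$ \cite{BEHW}. Apply them to the sets $\{z:|Mz-v|^2\le\eta^2\}$, with $M\in\R^{2d\times k}$, $v\in\R^{2d}$ and $a=c(\eta/r)^{2d}$. For the stated $n$, with probability at least $0.99$, every subspace $V$ of dimension at most $2d$ and every $v\in V$ with $|v|\le r$ satisfy
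\begin{equation}\label{eq:net}
\min_i|P_Vz_i-v|\le\eta .
\end{equation}

Choose a $d\times k$ matrix $\hat A$ with orthonormal rows and a $2$-Lipschitz function $\hat g$ to minimize $\max_i|\hat g(\hat Az_i)-f(Gz_i)|$. The minimum is attained, by compactness and Lipschitz extension. It is at most $\rho$, because $(A_0,g(S\,\cdot))$ is a candidate. Let $V$ be the sum of the row spaces of $A$ and $\hat A$. The function $\hat g(\hat Az)-g(Az)$ depends only on $P_Vz$, is $4$-Lipschitz, and is at most $2\rho$ in absolute value at each $z_i$. By \eqref{eq:net} and $\|S-I_d\|\le\eta/r$,
\[
|\hat g(\hat Az)-g(A_0z)|\le2\rho+5\eta\qquad\text{whenever }|P_Vz|\le r .
\]
For an independent $z\sim\N(0,I_k)$, the condition fails with probability at most $p_0$, by \eqref{eq:tail}. Both $\hat Az$ and $A_0z$ have law $\N(0,I_d)$, as does $B^TX$. The result follows from $|f(X)-g(B^TX)|\le\rho$.
\end{proof}

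The emulator $\hat g$ reproduces the distribution of the output, although it need not predict the output at a new input in $\R^m$. We do not claim that the exponent $2d+2$ is optimal, or that this particular fit can be computed efficiently.

\section{Discussion}
\label{sec:dis}

For Gaussian inputs and an exact reduction, estimating a hazard is much easier than estimating the subspace that governs it. The subspace can require a number of runs proportional to the number of inputs. At high accuracy, the hazard costs only a factor of order $R^4$ more than if the subspace were known, and in high dimension this factor is unavoidable.

The procedures use inputs inflated by a factor of about $R$, as does asymptotic sampling \cite{Bucher}, and they need the reduction to hold there. Some assumption of this kind is necessary. Consider
\[
H(x)=\one\{w^Tx\ge r,\ |x|^2\le m+m^{2/3}\},\qquad r\in\{R,R+1\},
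\]
with $w$ uniform on the unit sphere. As $m\to\infty$, this simulator differs from a half-space on a set whose probability tends to zero. Let $\bar p=T_1(R)/2$. Any fixed input fails with probability at most $\bar p+o(1)$ over $w$, uniformly in the input. With $0.1/\bar p$ runs, a procedure therefore sees no failure with probability at least $0.9-o(1)$, for either value of $r$. Yet the two failure probabilities differ by a factor greater than three. A small mean squared reduction error, which is the kind of guarantee studied in \cite{LG,CDW}, thus does not by itself permit a dimension-free improvement on Monte Carlo.

Our results concern the order of the number of runs, and we have not tested the procedures numerically. The constants have not been optimized. The exponent in the second term of \eqref{eq:main} grows with $d$, and that term can dominate at moderate accuracy. The optimal cost in that regime remains open, as does the extension to non-Gaussian input fields.

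\end{document}
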